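\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\NN{\mathbb{N}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand\Val{\mathop{\hbox{\sc Val}}\nolimits}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Extension theorem for the game of Cops and Robber on geodesic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a geodesic metric on a finite-dimensional subcontinuum of a Peano continuum extends to a geodesic metric on the whole continuum in such a way that, for every $k\ge2$, neither the value of the game with $k$ cops nor their ability to catch the robber is changed. It follows that every Peano continuum has a geodesic metric in which two cops catch the robber within bounded time. The number two is best possible. It also follows that on every compact connected manifold of dimension at least three, the values of the game with $2,3,4,\dots$ cops can be prescribed to be any non-increasing sequence tending to zero.
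\end{abstract}

\section{Introduction}

The study of pursuit with equal speeds goes back to Rado's problem of a lion and a man in a circular arena, and to Besicovitch's discovery that the man can avoid capture \cite{Li86}. Its counterpart on graphs is the game of Cops and Robber, due to Nowakowski and Winkler \cite{NoWi83} and Quilliot \cite{Qui78} for one cop, and to Aigner and Fromme \cite{AiFr84} for several. Bollob\'as, Leader and Walters \cite{BoLeWa12} examined pursuit in general metric spaces. Mohar \cite{Mo21} then defined a game on compact geodesic spaces and proved a min-max theorem for it. By his theorem, such a space $X$ has a \emph{value} $\Val_k(X)$ for each number $k$ of cops, which measures how close they can get to the robber. The \emph{cop number} is the least $k$ for which the value is zero. The \emph{strong cop number} is the least $k$ for which the cops can always catch the robber.

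One purpose of the game, as stated in \cite{Mo21}, is to relate these invariants to the topology and geometry of the space. On surfaces the cop number is bounded in terms of the genus \cite{Mo22}. It equals two on round spheres and on compact hyperbolic manifolds \cite{IMW22,IMW24}. The strong cop number is $n$ on the Euclidean $n$-ball and $n+1$ on the round $n$-sphere (see \cite{IMW22}), which suggests a link with dimension. On the other hand, Georgakopoulos \cite{Ge23} found a metric on the 3-sphere with infinite cop number. He asked whether every compact metrizable space has some metric whose cop number is finite \cite[Problem 1.3]{Ge23}. Since the game needs a geodesic metric, this is a question about \emph{Peano continua}, the compact, connected and locally connected metrizable spaces. By theorems of Menger \cite{Me28}, Bing \cite{Bi49b} and Moise \cite{Moi49}, these are exactly the compact spaces that admit a geodesic metric.

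A geodesic metric on a subcontinuum can always be extended to the whole Peano continuum \cite{Bi49a,Bi49b,Do72}. A few extensions are known to respect the game. The cylinder over a space has the same values as its base when it carries an $\ell_p$-metric with $p>1$ \cite{Mo21}. A metric graph that is 2-cell embedded in a surface can be filled in without changing its cop numbers, provided that the underlying graph needs at least three cops \cite[Theorem 21]{Mo22}. A cone can be attached to any compact subset without decreasing the cop number \cite[Theorem 3.4]{Ge23}.

In this article we show that this is a general phenomenon. Let $X$ be any Peano continuum, and let $B\subseteq X$ be a finite-dimensional subcontinuum with a geodesic metric. We extend the metric to $X$ so that for every $k\ge2$ we have $\Val_k(X)=\Val_k(B)$, and $k$ cops catch the robber on $X$ if and only if they do on $B$ (Theorem~\ref{thm:main}). There is no restriction on the dimension or the local structure of $X$.

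When $B$ is a point, we obtain a geodesic metric on $X$ in which two cops catch the robber within bounded time (Corollary~\ref{cor:two}). This answers the question of Georgakopoulos for every space on which the game can be played, with the optimal number of cops and with capture in place of approach. In particular, dimension forces no growth of the strong cop number: two cops suffice on a suitable metric on the $n$-torus or on the Hilbert cube. Other choices of $B$ determine all possible sequences $(\Val_k)_{k\ge2}$ on a Peano continuum that contains a Menger curve, such as a compact connected manifold of dimension at least three. They are precisely the non-increasing sequences tending to zero (Theorem~\ref{thm:values}).

We reach $X$ from $B$ by attaching a sequence of finite graphs. In each of them, two cops who hold the robber's shadow in the old space can catch him in the new one, and the times they need have a finite sum. Several ingredients are adapted from earlier work. These are the guarding of a geodesic \cite{AiFr84}, the dismantling of a graph \cite{NoWi83,Qui78}, the simulation of a discrete strategy on a metric graph \cite[Theorem 8]{Mo22}, and the cones and shadow cops of \cite{Ge23}. Our tilings use Bing's partitions and cores \cite{Bi49b,Bi52}, advanced in an order that resembles tent pitching in mesh generation \cite{UnSh02}. The last step is a limit of strategies, in the spirit of \cite{Mo21}.

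\section{Partitions of Peano continua}
\label{sect:partitions}

Throughout, $X$ is a Peano continuum. We regard it as a subset of $[0,1]^\NN$ and put $\rho(x,y)=\max_{j\ge1}2^{-j}|x_j-y_j|$. This metric is only auxiliary. The $\rho$-diameter of a set is called its \emph{size}. The words distance and diameter refer to the geodesic metrics, all denoted by $d$, that we construct. Two disjoint sets \emph{touch} if one of them contains a point of the closure of the other. Such a point is a \emph{witness}. Distinct components of a set never touch.

\begin{theorem}[Bing \cite{Bi49b,Bi52}]\label{thm:Bing}
There are finite families $\mathcal C_1,\mathcal C_2,\dots$, each consisting of disjoint nonempty connected open subsets of $X$ with dense union, such that each member of $\mathcal C_{l+1}$ lies in a member of $\mathcal C_l$, and the largest size of a member of $\mathcal C_l$ tends to $0$.
\end{theorem}

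We call the members of $\mathcal C_l$ the \emph{cells} of level $l$. Cells are path-connected, and the closure of a cell is the union of the closures of its subcells of any later level. A set $S$ is \emph{tame} if
$$\bigcup\mathcal A\ \subseteq\ S\ \subseteq\ \overline{\bigcup\mathcal A}$$
for a family $\mathcal A$ of cells of some level, and hence of every later level. Finite unions of tame sets are tame, and so is the difference of a tame set and a closed tame set.

\begin{lemma}\label{lem:tame}
Let $S$ be a tame set.
\begin{enumerate}[\rm(a)]
\item $S$ has finitely many components, and they are tame and path-connected. If $S$ is connected and $z\in\overline S$, then $S\cup\{z\}$ is path-connected.
\item If finitely many open sets $U_j$ cover $\overline S$, then $S$ has a partition into tame sets $S_j$ with $\overline{S_j}\subseteq U_j$.
\item Let $S$ be nonempty and connected, and let $F,J$ be compact sets with $F\cap(S\cup J)=\emptyset$. Then $S$ has a nonempty connected tame subset $Q$, called a \emph{core}, such that $\overline Q\cap F=\emptyset$, the set $S\setminus Q$ is tame and its closure misses $J$, and every component of $S\setminus Q$ touches $Q$ and has a point of $F$ in its closure.
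\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $z$ is in the closure of a cell $\Omega$, then it is in the closures of a nested sequence of subcells of $\Omega$ whose sizes tend to $0$. Concatenating paths in these cells gives a path to $z$ in $\Omega\cup\{z\}$. Thus the finitely many relatively closed sets $S\cap\overline\Omega$ ($\Omega\in\mathcal A$) are path-connected, and the components of $S$ are unions of them. For the last claim, note that $S\cup\{z\}$ is tame and connected.

(b) Take $\mathcal A$ so fine that the closure of each of its cells can be assigned to a set $U_j$ containing it. Let $E_j$ be the union of the closures assigned to $U_j$, and put $S_j=(S\cap E_j)\setminus\bigcup_{i<j}E_i$.

(c) We may assume that $J$ meets $S$. Let $E$ be the union of those closures of cells of $\mathcal A$ that meet $J$. If $\mathcal A$ is fine enough, then $E\cap F=\emptyset$. Join the components of $S\cap E$ by finitely many paths in $S$. Let $E'$ be the union of those closures of cells contained in $S$ that meet these paths, at a level so fine that $E'\cap F=\emptyset$. Then $Q=S\cap(E\cup E')$ is connected and tame, and $S\setminus Q$ is a tame set whose closure misses $J$. Each of its finitely many components touches $Q$, because $S$ is connected. Finally, add to $Q$ those components whose closure misses $F$.
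\end{proof}

A family of sets has \emph{order} at most $m$ if no point lies in more than $m$ of them. It is \emph{$m$-coloured} if it is split into $m$ subfamilies, each consisting of pairwise disjoint sets. We need three standard facts about finite open covers, see \cite{En78}.
\begin{description}
\item[(O1)] A cover of a compact metric space of order at most $m$ has an $m$-coloured open refinement. (Map the space to the nerve and pull back the open stars of the barycentric subdivision.)
\item[(O2)] A cover of $X$ of order at most $m$ has an open refinement of order at most $m+n$ whose members have size at most $2^{-n}$. (The map to the nerve and the first $n$ coordinates together map $X$ to a polyhedron of dimension less than $m+n$. Pull back a fine cover.)
\item[(O3)] Relatively open subsets $V_j$ of a closed set $F\subseteq X$ extend to open sets $U_j\subseteq X$ such that $U_j\cap F=V_j$, and $U_i$ meets $U_j$ only if $V_i$ meets $V_j$. (Take $U_j=\{x\mid\rho(x,V_j)<\rho(x,F\setminus V_j)\}$.)
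\end{description}

\section{The game and its values}

\subsubsection*{Rules of the game}

A \emph{game space} is a compact geodesic space. Whenever we put a geodesic metric on a given topological space, it is understood to induce the given topology.

We play the standard game of \cite{Mo21} with $k$ cops. The robber chooses the initial positions of all players and an \emph{agility} $\tau:\NN\to(0,\infty)$ with $\sum_n\tau(n)=\infty$. In step $n$ he moves a distance at most $\tau(n)$. The cops see his move, and then each of them moves a distance at most $\tau(n)$. The robber is \emph{caught} if a cop ends a step at his position. The outcome is the infimum, over all steps, of the distance from the robber to the nearest cop.

By the min-max theorem of \cite{Mo21}, every game space $Y$ has a value $\Val_k(Y)$ with the following meaning. If $v>\Val_k(Y)$, the cops can get closer than $v$ for all initial positions and agilities. If $v<\Val_k(Y)$, the robber can stay at distance greater than $v$ forever. We let strategies depend on the history of the play. This changes nothing, since bringing a cop within a given distance of the robber is a reachability objective, and reachability games are determined with positional strategies.

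\subsubsection*{Strategies in continuous time}

A \emph{trajectory} is a 1-Lipschitz map from an interval of time into a game space. A rule that assigns trajectories to each trajectory $r$ of the robber is \emph{causal} if its output at time $t$ depends only on $r$ up to time $t$. These are the strategies considered in \cite{BoLeWa12}.

The cops can use a causal rule against any agility. They interpolate the robber's moves by geodesics, so that after his $n$th move they know $r$ up to time $\tau(1)+\dots+\tau(n)$. They then move to the positions that the rule prescribes for that time. A cop who meets the robber in the middle of a step stays with him, and so catches him at the end of the step.

Two causal rules will be used repeatedly. A cop \emph{follows} a moving point by running at unit speed along a geodesic to its present position and then along its trace. Once he has reached the point, he stays with it. The length of his remaining route is his \emph{lag}. It bounds his distance from the point and never increases.

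A cop \emph{chases} a point in a metric tree by moving towards it at unit speed. Until they meet, he lies on the path from his starting position to the point and never turns back. So they meet within a time equal to the greatest distance from his starting position.

\subsubsection*{Examples:}

{\bf 1. The circle.}
Every geodesic metric on a circle is that of a circle of some length. A robber who takes short steps can stay almost antipodal to a single cop. So $\Val_1>0$ for every such metric.

\medskip\noindent
{\bf 2. Graphs with constant value.}
Let $k\ge2$ and let $p>k$ be a prime. The bipartite graph $G_k$ has \emph{points} $(i,x)\in\{0,\dots,k\}\times\ZZ_p$ and \emph{lines} $(a,b)\in\ZZ_p^2$, and the line $(a,b)$ is adjacent to the points $(i,ai+b)$. We call $i$ the \emph{group} of the point $(i,x)$. Two points have exactly one common line if their groups differ, and none otherwise. Hence $G_k$ has girth at least 6 and minimum degree at least $k+1$. With edges of length 1 it is a game space of diameter at most 6. Fix a point $o$ in group 1.

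\emph{The robber can keep distance at least $1$ from $k$ cops.} This is the girth argument of \cite{AiFr84}. Take $\tau\equiv1$, and let the robber be at a vertex $v$, at distance at least 1 from all cops. Each cop is joined to $v$ by at most one simple path of length less than 3. The robber moves along an edge $vu$ that is the last edge of none of these paths. Every cop is at distance at least 2 from $u$, and so is at distance at least 1 after his own move.

\emph{If $k+1$ cops start at $o$, they catch the robber, who cannot visit $o$ uncaught.} For $1\le i\le k$, cop $i$ takes a station $o_i$ in group $i$, where $o_1=o$. These cops wait until the robber is at some point $P$. For each line $\ell$ through $P$, number its other points $P_1,\dots,P_k$ so that $P_i$ is not in group $i$. While the robber is on the path $P\ell P_i$, cop $i$ is at the corresponding place on the path of length 2 from $o_i$ to $P_i$. While the robber is on an edge $\ell P_j$ with $j\ne i$, cop $i$ waits at the middle of that path. The robber is therefore caught if he reaches a point other than $P$. So he is confined to a tree, namely the ball of radius 2 about $P$, or the star of a line if he never reaches a point. The last cop chases him there.

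\emph{If two cops start at $o$, they get within distance $1$ of the robber, who cannot visit $o$ uncaught before they do.} The first cop stays at $o$, except when the robber enters an edge from a line towards a point $P$ outside group 1. Then the cop moves in step with him along the edge from $o$ to the common line of $o$ and $P$. If the robber reaches $P$, the cop is at distance 1. The second cop chases a lift of the robber in the universal cover of $G_k$. If he never meets it, the robber traverses all edges of some infinite non-backtracking walk in the direction of that walk. Of two consecutive points on the walk, one is outside group 1, so the first cop succeeds.

\medskip\noindent
{\bf 3. Bouquets.}
Let $v_2\ge v_3\ge\cdots$ tend to $0$. For each $k$ with $v_k>0$, scale $G_k$ by the factor $v_k$, and identify the points $o$ of all these graphs. (If $v_2=0$, take a single point.) The result is a game space $B$ of dimension at most 1. We claim that for every $j\ge2$,
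\begin{equation}\label{eq:bouquet}
\Val_j(B)=v_j,\quad\text{and $j$ cops can always catch the robber if $v_j=0$.}
\end{equation}
The robber keeps distance $v_j$ by playing in $G_j$ and regarding cops outside $G_j$ as being at $o$. The cops first gather at $o$, at which time the robber is in some $G_k$. If $k<j$, they catch him. If $k\ge j$, they get within distance $v_k\le v_j$. In both cases he cannot leave $G_k$ before this happens.

\section{Extensions guarded by two cops}

Let $Y\subseteq Y'$ be game spaces with the same distances on $Y$. A \emph{shadow} is a causal rule that assigns to each trajectory $r:[0,\infty)\to Y'$ a trajectory $\sigma$ in $Y$, such that $\sigma(t)=r(t)$ whenever $r(t)\in Y$. From time $t$ on, the robber could run straight to any point of $Y$. Causality therefore gives
\begin{equation}\label{eq:dominate}
d(\sigma(t),a)\le d(r(t),a)\qquad\text{for all }a\in Y.
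\end{equation}

We say that $Y'$ is an \emph{extension of $Y$ of cost $\kappa$} if every point of $Y'$ is within distance $\kappa$ of $Y$, and there is a shadow with the following property. Suppose that at time $t_0$ one cop is at $\sigma(t_0)$ and another is at a point of $Y$ at distance $D$ from him. Then they have a causal rule under which one of them meets the robber at some time $t_1$, and
\begin{equation}\label{eq:cost}
t_1-t_0+D'\le D+\kappa,
\end{equation}
where $D'$ is the distance between the two cops at time $t_1$.

\begin{lemma}\label{lem:cost}
{\rm(a)} If $Y'$ is an extension of $Y$ of cost $\kappa$ and $Y''$ is an extension of $Y'$ of cost $\kappa'$, then $Y''$ is an extension of $Y$ of cost $\kappa+\kappa'$.

{\rm(b)} Attaching finitely many \emph{pendant trees}, each at a single point of $Y$ (its \emph{root}), is an extension whose cost is twice their total length.
\end{lemma}

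\begin{proof}
(a) Compose the two shadows. The cops first meet the robber's shadow in $Y'$ and then the robber. Add the two inequalities (\ref{eq:cost}).

(b) The shadow of a point in a tree is the root. The cop at the root chases the robber in the tree, while the other stands still.
\end{proof}

Our main extension is a substitute for a cone. A \emph{tower} over $Y$ is a finite metric graph $K$, attached to $Y$ at finitely many points, which is the union of the following parts.
\begin{itemize}
\item The \emph{apex} is a tree disjoint from $Y$.
\item The \emph{columns} are trees. Each column $A$ has one leaf $a_A$ in $Y$, its \emph{foot}, and possibly one leaf in the apex, its \emph{top}. Apart from these leaves it is disjoint from $Y$, from the apex and from the other columns. At least one column has a top. The \emph{height} $h(x)$ of $x\in A$ is its distance in $A$ from the foot.
\item The \emph{rungs} are arcs whose interiors are disjoint from everything else. The ends of a rung lie in two different columns and are neither feet nor tops.
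\end{itemize}
We write $|e|$ for the length of a rung $e$. We call $K$ an \emph{$(H,L)$-tower} if all heights, all rung lengths and the total length of the apex are at most $H$, and the following conditions hold.
\begin{description}
\item[(K1)] If a rung $e$ has ends $x\in A$ and $y\in A'$, then $|e|\ge2|h(x)-h(y)|$, and each of $|e|,h(x),h(y)$ is at least $2d(a_A,a_{A'})$.
\item[(K2)] For some $o\in Y$ and $R>0$, all feet are within distance $R/2$ of $o$ and all tops have height at least $3R$.
\item[(K3)] On each column there are 1-Lipschitz maps $p_0,\dots,p_L$ into $K$, all fixing the top if there is one. The map $p_0=p_1$ is constant with value in the apex, and $p_L$ is the identity. For each rung $e$, with ends $x,y$ taken in either order, and each $i<L$, there is a path $\gamma(e,x,i)$ in $K$ of length at most $|e|$ from $p_i(x)$ to $p_{i+1}(y)$. For $i=0$ it is the arc in the apex between these points.
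\end{description}

Condition (K3) lets one cop gain a level whenever the robber crosses a rung. The robber may refuse to cross, and the only other cop is needed to guard $Y$. The next proof shows that this second cop can force progress without giving up his guard. Here and below, $O(\cdot)$ hides absolute constants.

\begin{lemma}\label{lem:tower}
Attaching finitely many $(H,L)$-towers to $Y$, pairwise disjoint outside $Y$, is an extension of cost $O(LH)$.
\end{lemma}

\begin{proof}
We define a map $\pi$ to $Y$, and extend $h$, on the complement of the apexes. On $Y$, let $\pi$ be the identity and $h=0$. On a column $A$, let $\pi=a_A$. Along a rung, let $h$ be linear and let $\pi$ run at constant speed along a geodesic of $Y$ between the two feet. By (K1), both $\pi$ and $h$ have speed at most $1/2$ on a rung. Hence, if the robber avoids the apexes during $[t,t']$, then
$$\operatorname{length}\bigl(\pi\circ r|_{[t,t']}\bigr)+|h(r(t'))-h(r(t))|\le t'-t.$$
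Consequently, if a cop follows $\pi(r)$ with lag at most $h(r)$, this inequality persists as long as the robber avoids the apexes. We call a cop at $c$ \emph{safe} if $d(c,\pi(r))\le h(r)$. When the robber is in $Y$, a safe cop is at his position.

\smallskip\noindent\emph{The shadow.}
Let $\sigma$ start at $\pi(r(0))$ and follow $\pi(r)$. When the robber touches the apex of a tower, $\sigma$ halts. (If he starts in that apex, $\sigma$ starts halted at $o$.) It resumes when he is next outside the apex at height $2R$. It then runs by way of $o$ to the present position of $\pi(r)$, and goes on following $\pi(r)$.

By (K2), $\pi$ maps the tower into the ball of radius $R$ about $o$. So $\sigma$ stays in this ball while the robber is in the tower. Its lag on resuming is therefore at most $2R=h(r)$, and it is safe whenever the robber is outside the apexes. Every halt lasts for time at least $R$, so halts do not accumulate. Thus $\sigma$ is a shadow. It is 1-Lipschitz for the original metric of $Y$, which shows that attaching the towers has not changed distances in $Y$.

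\smallskip\noindent\emph{The opening.}
Call the cop at $\sigma(t_0)$ the \emph{guard}, and the other one the \emph{hunter}. The play stops as soon as one of them meets the robber. The guard will be safe whenever the robber is outside the apexes, so we may assume that the robber stays in $K\setminus Y$ for a single tower $K$. Note that $R\le H/3$, so $K$ has diameter $O(H)$ in the extended space.

The map $p_0$ and the paths $\gamma(e,x,0)$ define a retraction of $K\setminus Y$ onto the apex, which does not increase lengths. While the guard stays at $\sigma$, the hunter runs to the apex and chases the image of the robber there. This takes time at most $D+O(H)$.

From now on the hunter has a \emph{level} $i$, initially $0$, and a \emph{home} column $A$. Let $A^+$ be the tree formed by $A$ with its rungs as pendant edges. The home is chosen so that the robber is in $A^+$. If the robber is at $x\in A$, the hunter is at $p_i(x)$. If the robber is on a rung $e$ with end $x\in A$, the hunter is at the proportional place on $\gamma(e,x,i)$. By (K3), these moves are legal and the robber cannot reach the apex. If the robber reaches the other end $y$ of $e$, the hunter is at $p_{i+1}(y)$. His level then becomes $i+1$, and the column of $y$ becomes his home. We put $\gamma(e,x,L)=e$, so that at level $L$ the hunter is at the robber's position.

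It remains to make each level last for time $O(H)$, with the guard safe throughout.

\smallskip\noindent\emph{One level.}
For $z\in A^+$ put $\varphi(z)=h(z)-d(a_A,\pi(z))$. This function is 1-Lipschitz, and $\varphi(z)\ge d(a_A,\pi(z))\ge0$ by (K1). A guard at $c$ is safe if
\begin{equation}\label{eq:safe}
d(c,a_A)\le\varphi(r).
\end{equation}
Define $\psi:A^+\to A$ as follows. It is the identity on $A$. If $z$ is on a rung with end $x\in A$, then $\psi(z)$ is the point at height $\min\{h(x),\varphi(z)\}$ on the path from $a_A$ to $x$. The map $\psi$ is 1-Lipschitz, and $h(\psi(z))\le\varphi(z)$.

The guard makes three moves, and abandons them if the level changes in the meantime. First he follows $\pi(r)$. He remains safe, and since $\pi(r)$ has speed at most $1/2$, he reaches it within time $2H$. At that moment (\ref{eq:safe}) holds. Next he runs to $a_A$ at unit speed, which preserves (\ref{eq:safe}) and takes time at most $H$. Finally he chases $\psi(r)$ in $A$, meets it within time $H$, and stays with it. During the chase his height is at most that of $\psi(r)$, so (\ref{eq:safe}) still holds.

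If the level has still not changed, the robber is now in the interior of a rung $e$ with ends $x\in A$ and $y$. He cannot return to $x$, because $\psi(x)=x$. The hunter now plays against an imaginary robber, who starts at the real one, runs to $y$ at unit speed, and runs back along $e$ until he meets the real one again. The real robber cannot get to $y$ ahead of him, so the two meet in $e$ within time $2H$. The hunter has then completed $\gamma(e,x,i)$ and is at the correct place on $\gamma(e,y,i+1)$. We declare his level to be $i+1$ and his home to be the column of $y$.

\smallskip
Thus a cop meets the robber after time at most $D+O(LH)$. The guard is always within distance $O(H)$ of $K$. The hunter is in $K$ once he has reached the apex. Before that, at time $t_0+t$, he is within distance $D+O(H)-t$ of it. In either case (\ref{eq:cost}) holds with $\kappa=O(LH)$.
\end{proof}

\section{Towers inside a Peano continuum}

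We now find towers in $X$ itself. They will be modelled on the way in which the parts of the following partition touch.

\begin{lemma}\label{lem:tiling}
Let $F\subseteq X$ be closed, and let $W$ be a connected tame set disjoint from $F$ whose closure meets $F$. Let $(U_j)$ be a finite $m$-coloured family of open sets covering $F$, and let $N>m$. Then $W$ has a partition into finitely many connected tame sets, called \emph{tiles}. The tiles are the nodes of a rooted tree, and each tile $Q$ has a \emph{birth time} $s(Q)\in\{0,\dots,N\}$, so that the following hold.
\begin{description}
\item[(T1)] The root $Q_0$ has birth time $0$, and its children have birth time $1$. Every tile other than $Q_0$ touches its parent, is born later than its parent, and touches no other ancestor.
\item[(T2)] The birth times of touching tiles differ by at most $m$. They are not equal unless both are~$1$.
\item[(T3)] If $Q$ touches $Q'$ and $s(Q')\le s(Q)$, then $Q'$ is the parent of $Q$ or touches that parent.
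\item[(T4)] No $m+2$ tiles touch pairwise.
\item[(T5)] The closure of a tile meets $F$ if and only if the tile has no children. Such tiles are called \emph{final}, and they are born after time $N-m$.
\item[(T6)] Every tile $Q\ne Q_0$ has a \emph{label} $j$ with $\overline Q\subseteq U_j$, and its children have the same label.
\end{description}
\end{lemma}

\begin{proof}
At each stage, $W$ is partitioned into finished tiles and unfinished \emph{regions}. All cores are taken with respect to the set $F$.

At time 1, split $W$ by Lemma~\ref{lem:tame}(b), using the sets $U_j$ and $X\setminus F$, and pass to components. Take a core of each component, with $J$ containing a witness for every touching pair of components. Cores of touching components then touch, so the union $Q_0$ of all cores is connected. This is the first finished tile. The components of what remains of each part are the regions born at time 1. Their closures meet $F$, so each comes from a part assigned to some $U_j$. It gets the label $j$ and the colour of $U_j$, which we regard as a residue modulo $m$. Regions of the same colour do not touch, and this will remain true.

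At each time $t=2,\dots,N$, process all regions $S$ whose colour is $t$ modulo $m$. Take a core $Q$ of $S$. Here $J$ consists of the closures of all tiles finished before time $t$, together with a witness for each member of the current partition that touches $S$. The core $Q$ becomes a finished tile with the birth time and label of $S$. The components of $S\setminus Q$ become regions born at time $t$, with the same label and with parent $Q$. There is at least one of them, since $\overline S$ meets $F$. The regions that remain after time $N$ are the final tiles.

The choice of $J$ has two consequences. First, a core touches every member of the partition that its region touched. Second, a region born at time $t$ touches no tile finished before time $t$. Moreover, a region born at time $s$ is processed by time $s+m$, unless $s+m>N$. These facts give (T1), (T5), (T6) and the first part of (T2). The second part holds because regions born at the same time $t\ge2$ have the same colour.

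Condition (T3) is clear if $s(Q)=1$. Otherwise $Q'$ is born before $t=s(Q)$. Just before time $t$, the tile $Q$ lies in the region $S$ whose core is its parent, and $Q'$ is a finished tile or lies in its own region. If this member of the partition is $S$, then $Q'$ is the parent of $Q$. If not, it touches $S$, and the contact is inherited by the cores.

For (T4), take pairwise touching tiles, and let $Q$ be one that is born last, at time $t$. A tile that touches $Q$ and is finished by time $t$ must be the parent of $Q$. Indeed, it is finished exactly at time $t$, and distinct regions processed at a time $t\ge2$ do not touch. Just after time $t$, all the other tiles, including $Q$, lie in distinct regions that touch pairwise. These regions have distinct colours, so there are at most $m$ of them.
\end{proof}

Fix a finite-dimensional subcontinuum $B\subseteq X$ with a geodesic metric. A \emph{frame} is a subspace $Y\subseteq X$ that is the union of $B$ and finitely many arcs, together with a geodesic metric. We enlarge a frame by attaching a finite graph in $X$ that meets it in finitely many points, and assigning positive lengths to the edges. By compactness, the resulting metric induces the subspace topology.

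Let $F$ be a closed tame set containing a frame $Y$. An \emph{$(\eps,m)$-projection} of $F$ to $Y$ is a map $f:F\to Y$ with finitely many values and with the following properties.
\begin{description}
\item[(P1)] For each value $v$, the fibre $f^{-1}(v)$ is path-connected and contains $v$.
\item[(P2)] $d(y,f(y))\le\eps$ for every $y\in Y$.
\item[(P3)] $F$ has a finite relatively open cover of order at most $m$, each member of which has an image of diameter at most $\eps$.
\end{description}

Any finite subset of $F$ can be \emph{absorbed} into the frame. We join its points to the frame one at a time, each by an arc in its own fibre that stops on first meeting the frame built so far. The arcs form pendant trees, each inside one fibre, and we give them total length at most $\eps$. This is an extension of cost $2\eps$. Afterwards (P2) holds with $2\eps$ in place of $\eps$.

\begin{lemma}\label{lem:bricks}
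Let $f$ be an $(\eps,m)$-projection of $F$ to $Y$, let $F'\supseteq F$ be a closed tame set, and let $\Delta\ge\eps$. Suppose that for every component $W$ of $F'\setminus F$, the set $\overline W\cap F$ is nonempty and its image under $f$ has diameter at most $\Delta$. Then $f$ extends to a $(100\eps,m+1)$-projection $f'$ of $F'$ to a frame $Y'$, with the following properties.
\begin{enumerate}[\rm(a)]
\item $Y'$ arises from $Y$ by absorbing finitely many points and then attaching one tower for each $W$. Apart from its feet, this tower lies in $W$. Each new fibre lies in one set $W$.
\item $Y'$ is an extension of $Y$ of cost $O(m\Delta^2/\eps)$.
\item $d(f'(x),f(z))\le75\Delta$ for all $x\in W$ and $z\in\overline W\cap F$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (O1), we may take the cover $(V_j)$ in (P3) to be $m$-coloured. Extend it to a family $(U_j)$ by (O3). Put
$$\lambda=12\eps,\qquad w=\frac{\lambda}{4m},\qquad N=\Bigl\lceil\frac{6m\Delta}{\eps}\Bigr\rceil,\qquad\theta=\frac{\lambda}{4N}.$$
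Then $N\ge6m$ and $18\Delta\le Nw\le21\Delta$. Tile each $W$ by Lemma~\ref{lem:tiling}. Choose a foot in $\overline Q\cap F$ for each final tile $Q$, and absorb all feet into $Y$.

\smallskip\noindent\emph{The graph.}
Fix $W$, and choose a witness for each touching pair of its tiles. For a tile $Q$, \emph{mark} the witnesses chosen for the pairs containing $Q$, the foot of $Q$ if it is final, and one point $v_Q\in Q$. Starting from $v_Q$, join each marked point $z$ to the tree built so far by an arc in $Q\cup\{z\}$. This is possible by Lemma~\ref{lem:tame}(a). We obtain a finite tree in which the marked points outside $Q$ are distinct leaves.

At each of these leaves cut off a short terminal arc. It is a \emph{leg} if it ends at the foot, and a \emph{link} otherwise. What remains is a closed tree $T_Q\subseteq Q$ containing all marked points that lie in $Q$. The trees $T_Q$ are disjoint. Two of them are joined by exactly one link if their tiles touch, and by none otherwise. Let $K$ be the union of the trees, links and legs.

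For each non-final tile other than $Q_0$, select one child as its \emph{heir}. A link is \emph{vertical} if it joins a tile to its heir, or $Q_0$ to a child. All other links are rungs. The apex is $T_{Q_0}$. A column consists of the trees and vertical links along a maximal chain of heirs, the leg of its last tile, and the link to $Q_0$ if there is one. By (T1), the ends of a rung lie in different columns. We assign lengths as follows:
\begin{itemize}
\item a vertical link between $Q$ and $Q'$ has length $|s(Q)-s(Q')|\,w$, which is at most $\lambda/4$;
\item the leg of $Q$ has length $\lambda+(N-s(Q))\,w$, which is at most $2\lambda$;
\item a rung between $Q$ and $Q'$ has length $\lambda+\lambda\max\{s(Q),s(Q')\}/N$;
\item the trees $T_Q$ have total length at most $\theta$.
\end{itemize}
For $Q\ne Q_0$ and $x\in T_Q$ we thus have
\begin{equation}\label{eq:height}
0\le h(x)-\lambda-(N-s(Q))\,w\le\theta.
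\end{equation}
We claim that $K$ is a $(36\Delta,N+2)$-tower. The bound $36\Delta$ on heights, rungs and the apex is immediate.

\smallskip\noindent\emph{Conditions {\rm(K1)} and {\rm(K2)}.}
If $Q$ has label $j$, then the foot of its column lies in $V_j$ by (T6). If a rung joins tiles with labels $j$ and $j'$, then $U_j$ meets $U_{j'}$, so $V_j$ meets $V_{j'}$. The two feet are therefore at distance at most $2\eps+2\eps+2\eps=\lambda/2$. By (\ref{eq:height}) and (T2), the ends of the rung have heights at least $\lambda$, and these differ by at most $mw+\theta\le\lambda/2$. This proves (K1).

For (K2), take $o\in f(\overline W\cap F)$ and $R=6\Delta$. Every foot is within distance $\Delta+2\eps\le R/2$ of $o$, and every top has height at least $Nw\ge3R$.

\smallskip\noindent\emph{Condition {\rm(K3)}.}
Let $\mathcal T$ be the tree formed by all $T_Q$, all links between parents and children, and all legs, with the feet regarded as distinct leaves. For $0\le t\le N$, let $p_{t+1}$ be the nearest-point retraction of $\mathcal T$ onto the subtree formed by the $T_Q$ with $s(Q)\le t$ and the parent--child links among them. Put $p_0=p_1$, and let $p_{N+2}$ be the identity. Only the existence of the paths $\gamma(e,x,i)$ needs proof. It is clear for $i=0$ and for $i=N+1$, so let $i=t+1$ with $0\le t<N$.

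Write $Q^t$ for the last tile born by time $t$ among $Q$ and its ancestors. Then $p_{t+1}$ maps $T_Q$ into $T_{Q^t}$. Let $e$ join $x\in T_Q$ to $y\in T_{Q'}$, and put $P=Q^t$ and $P'=(Q')^{t+1}$. By (T1) and (T3), two tiles that are equal or touch remain so when one of them, born no earlier than the other, is replaced by its parent. Repeating this shows that $P$ and $P'$ are equal or touch.

If $P=Q$ and $P'=Q'$, we use $e$ itself. If $P=P'$, or if their link is vertical, there is a path of length at most $\theta+\lambda/4<|e|$. In the remaining case their link is a rung $e'$. Then $P\ne Q_0$, so $t\ge1$. Put $s=\max\{s(Q),s(Q')\}$ and $s'=\max\{s(P),s(P')\}$. We have $s'\le t+1\le s$. If $s=t+1$, then $P'=Q'$ and $P\ne Q$. Hence $s(Q)=t+1$, and (T2) gives $s(Q')\le t$. So $s'<s$ in all cases, and there is a path of length at most $|e'|+\theta\le|e|$. This proves the claim.

\smallskip
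Part (b) now follows from Lemmas~\ref{lem:cost} and \ref{lem:tower}. Let $f'$ map each tile $Q$ to $v_Q$. Every $v_Q$ is within distance $72\Delta$ of a foot, which gives (c). Properties (a) and (P1) are clear. A point of $K\cap Q$ is within distance $2\lambda+\theta\le27\eps$ of $v_Q$, which gives (P2).

\smallskip\noindent\emph{Property {\rm(P3)}.}
Consider the tiles of all components $W$ together. Let $O_Q$ be the set of $x\in F'\setminus F$ such that $\rho(x,Q)<\rho(x,Q')$ for every other tile $Q'$ not touching $Q$. This set contains $Q$ and is relatively open in $F'$. Two such sets meet only if their tiles touch. So the family has order at most $m+1$ by (T4), and $\diam f'(O_Q)\le54\eps$.

Choose disjoint open sets $\Omega_1\supseteq F$ and $\Omega_2$, the latter containing the closures of all non-final tiles. We cover $F'$ by the sets $O_Q\cap\Omega_2$, for non-final $Q$, and the sets
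$$U_j'=F'\cap U_j\cap\Bigl(\Omega_1\cup\bigcup\{O_Q\mid Q\text{ is final and has label }j\}\Bigr).$$
A point of $\Omega_1$ lies only in sets $U'_j$, and in at most $m$ of them. For a point outside $\Omega_1$, distinct members of the cover containing it give distinct sets $O_Q$ containing it. So the cover has order at most $m+1$.

Finally, let $x\in U'_j$. If $x\in F$, then $f'(x)\in f(V_j)$. Otherwise $x$ lies in a tile $Q'$ that is final or touches a final tile. Then $s(Q')>N-2m>0$, so $Q'$ has a label $j'$, and $V_{j'}$ meets $V_j$. By (\ref{eq:height}), the point $v_{Q'}$ is within distance $2\lambda$ of a foot in $V_{j'}$. Hence it is within distance $2\lambda+3\eps=27\eps$ of $f(V_j)$. Thus $\diam f'(U'_j)\le55\eps$.
\end{proof}

\section{Approximation by frames}

Put $b=\max\{\dim B,1\}+1$. By the sum theorem for dimension \cite{En78}, every frame has dimension less than $b$. By (O1), it has arbitrarily fine $b$-coloured open covers.

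The next lemma replaces a projection of $X$ by one that is as precise as we wish. The order grows only additively, and this is what will make the costs summable.

\begin{lemma}\label{lem:step}
There is an absolute constant $C$ with the following property. Let $n\ge1$, and let $f$ be an $(\eps,m)$-projection of $X$ to a frame $Y$ whose fibres have size at most $2^{1-n}$. Let $0<\eps'\le\eps$ and $m'=m+n+b$. Then there is an $(\eps',m')$-projection $f'$ of $X$ to a frame $Y'$ such that:
\begin{enumerate}[\rm(a)]
\item the fibres of $f'$ have size at most $2^{-n}$;
\item $d(f'(x),f(x))\le C^{m'}\eps$ for every $x\in X$;
\item $Y'$ is an extension of $Y$ of cost $C^{m'}\eps^2/\eps'$;
\item $Y'$ is reached from $Y$ by at most $2m'$ successive extensions, in each of which every component of the added set has size at most $2^{1-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=m+n$ and $\delta=\eps'/100^M$. By (O1) and (O2), $X$ has an $M$-coloured open cover by sets of size at most $2^{-n}$ whose images under $f$ have diameter at most $\eps$. Take a level of cells whose closures lie in members of this cover, and give each cell the colour of one such member. Let $S_i$ be the union of the closures of the cells of colour $i$. Each component of $S_i$ lies in a single member of the cover. Absorb one point of each component of each $S_i$ into $Y$, and call the resulting frame $Y^+$.

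\smallskip\noindent\emph{A neighbourhood of the frame.}
Choose $\eta>0$ with $2b\eta\le2^{-n}$ so small that two conditions hold. First, $d(y,y')\le\delta/2$ whenever $y,y'\in Y^+$ and $\rho(y,y')\le(2b+3)\eta$. Second, every subset of $X$ of size at most $(b+1)\eta$ has an image under $f$ of diameter at most $\eps$. This is possible by compactness and (P3).

Using (O3), cover $Y^+$ by a $b$-coloured family of open subsets $V_j$ of $X$ of size at most $\eta$. Take a level so fine that each cell whose closure meets $Y^+$ has its closure in some $V_j$, and give it the colour of one such $V_j$. Let $E_i$ be the union of the closures of these cells of colour $i$. Each component of $E_i$ is path-connected, meets $Y^+$ and lies in one $V_j$. Put $F_0=E_1\cup\dots\cup E_b$.

The fibres of a map $f_0$ on $F_0$ will be the components of the sets $E_i\setminus(E_1\cup\dots\cup E_{i-1})$. In each fibre choose a point to be the value of $f_0$. In order of increasing $i$, join these points to the frame built so far, each by an arc in its component of $E_i$. The arcs form pendant trees, and we give them total length at most $\delta/2$. Call the new frame $Y_0$.

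For $y\in Y_0$, let $\hat y\in Y^+$ be the root of its tree, or $y$ itself if $y\in Y^+$. Along the path from $y$ to $\hat y$ the colours of the arcs do not increase, and consecutive arcs of one colour lie in one component. Hence $\rho(y,\hat y)\le b\eta$, and each tree has size at most $2^{-n}$. For every $x\in F_0$, it follows that the point $v=f_0(x)$ satisfies $\rho(x,\hat v)\le(b+1)\eta$.

By the first condition on $\eta$, the map $f_0$ is a $(\delta,b)$-projection of $F_0$ to $Y_0$, with the cover $(V_j\cap F_0)$. By the second,
$$d(f_0(x),f(x))\le d(v,\hat v)+d(\hat v,f(\hat v))+d(f(\hat v),f(x))\le4\eps\qquad(x\in F_0).$$

\smallskip\noindent\emph{The rest of $X$.}
Put $F_i=F_{i-1}\cup S_i$ and $D_i=4\cdot250^i\eps$. For $i=1,\dots,M$ we construct a $(100^i\delta,b+i)$-projection $f_i$ of $F_i$ to a frame $Y_i$, such that $d(f_i(x),f(x))\le D_i$ on $F_i$.

Let $W$ be a component of $F_i\setminus F_{i-1}$. Its closure lies in a component of $S_i$. That component meets $Y^+\subseteq F_{i-1}$, so by connectedness $\overline W$ meets $F_{i-1}$. Furthermore,
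$$\diam f_{i-1}(\overline W\cap F_{i-1})\le2D_{i-1}+\eps\le3D_{i-1}.$$
Apply Lemma~\ref{lem:bricks} with $\Delta=3D_{i-1}$. For $x\in W$ it gives
$$d(f_i(x),f(x))\le225D_{i-1}+D_{i-1}+\eps\le D_i,$$
and the cost of this extension is $O((b+i)D_{i-1}^2/\delta)$.

Since $F_M=X$, we can take $f'=f_M$ and $Y'=Y_M$. Adding the costs gives (c) for a suitable $C$, and (b) follows from the value of $D_M$. Every fibre lies in some $V_j$ or some $W$, which gives (a). We have made $2M+2\le2m'$ extensions, each by pendant trees or by towers. Each added component lies in a fibre of $f$ or of some $f_i$, in a set $W$, or in one of the trees of $Y_0$ over $Y^+$. This gives (d).
\end{proof}

\section{Limits of extensions}

It remains to pass to the limit, first for the strategies and then for the spaces.

\begin{lemma}\label{lem:limit}
For $n\ge1$, let $Y_n$ be an extension of $Y_{n-1}$ of cost $\kappa_n>0$, where $\kappa=\sum_n\kappa_n<\infty$. Then the completion $Z$ of $\bigcup_nY_n$ is a game space. There is a shadow from $Z$ to $Y_0$ with the following property. If at time $t_0$ one cop is at $\sigma(t_0)$ and another is in $Y_0$, then they have a causal rule under which one of them meets the robber by time $t_0+\kappa+\diam Y_0$.
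\end{lemma}

\begin{proof}
Every point of $Z$ is within distance $\delta_n=\sum_{j>n}\kappa_j$ of $Y_n$. So $Z$ is a compact length space, and hence geodesic.

Given a trajectory $r$ in $Z$, we define a trajectory $r_n$ in $Y_n$. Put $\alpha=\sqrt{\delta_n}$ and $\beta=\alpha+2\delta_n$. Let $y_j\in Y_n$ be a point nearest to $r(j\alpha)$, selected by a fixed rule. Then $d(y_{j-1},y_j)\le\beta$. Let $r_n$ rest at $y_0$ during $[0,\beta]$, and run from $y_{j-1}$ to $y_j$ during $[j\beta,(j+1)\beta]$ for $j\ge1$. This rule is causal, and
$$d(r_n(t),r(t))\le2\beta+\delta_n+2t\sqrt{\delta_n}.$$
Thus $r_n\to r$ uniformly on bounded intervals.

By Lemma~\ref{lem:cost}(a), $Y_n$ is an extension of $Y_0$ of cost $\kappa$. Let $\sigma_n$ be the corresponding shadow of $r_n$. Fix a free ultrafilter on $\NN$. Pointwise limits along it preserve causality and the 1-Lipschitz property. Put $\sigma(t)=\lim\sigma_n(t)$. Inequality (\ref{eq:dominate}) passes to the limit, so $\sigma(t)=r(t)$ whenever $r(t)\in Y_0$.

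For each $n$, let two cops play against $r_n$, one starting from $\sigma_n(t_0)$ and the other from the given position of the second cop. One of them meets $r_n$ at a time $t_n\le t_0+\kappa+\diam Y_0$, after which both stand still. The real cops use the limits of these trajectories. They start at the correct points, and one of them meets $r$ at time $\lim t_n$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ be a Peano continuum, and let $B\subseteq X$ be a nonempty finite-dimensional subcontinuum with a geodesic metric. This metric extends to a geodesic metric on $X$ such that for every $k\ge2$,
$$\Val_k(X)=\Val_k(B),$$
and $k$ cops can always catch the robber on $X$ if and only if they can always catch him on $B$.
\end{theorem}

\begin{proof}
Put $Y_0=B$, $m_0=1$ and $\eps_0=1+\diam B$. A constant map $f_0:X\to B$ is an $(\eps_0,m_0)$-projection. Apply Lemma~\ref{lem:step} for $n=1,2,\dots$ to obtain $(\eps_n,m_n)$-projections $f_n$ of $X$ to frames $Y_n$, where
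$$m_n=m_{n-1}+n+b,\qquad\eps_n=\eps_0\exp\bigl(1-(3/2)^n\bigr).$$
The numbers $m_n$ grow quadratically. The cost of the $n$th extension is
$$\kappa_n=C^{m_n}\eps_{n-1}^2/\eps_n=C^{m_n}\eps_0\exp\bigl(1-\tfrac12(3/2)^{n-1}\bigr),$$
so $\sum_n\kappa_n<\infty$. Let $Z$ be the game space given by Lemma~\ref{lem:limit}.

\smallskip\noindent\emph{The space $Z$ is homeomorphic to $X$.}
We have $d(f_n(x),f_{n-1}(x))\le\kappa_n$, so the maps $f_n$ converge uniformly to a map $f:X\to Z$. By (P3), every point has a neighbourhood on which $f_n$ varies by at most $\eps_n$. Hence $f$ is continuous. By (P2), $f$ fixes every point of $\bigcup_nY_n$. Its image is thus compact and dense, so $f$ is onto.

To see that $f$ is injective, list all the extensions of Lemma~\ref{lem:step}(d) as a single chain $Y^{(0)}\subseteq Y^{(1)}\subseteq\cdots$. Let $\eta_j$ bound the sizes of the components of $Y^{(j)}\setminus Y^{(j-1)}$. Since $\sum_nm_n2^{-n}<\infty$, we may take $\sum_j\eta_j<\infty$. Put
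$$\omega_j(\mu)=\sup\{\rho(x,y)\mid x,y\in Y^{(j)},\ d(x,y)\le\mu\}.$$
A geodesic in $Y^{(j)}$ either lies in one added component, or has a first and a last point in $Y^{(j-1)}$. Therefore $\omega_j(\mu)\le\omega_{j-1}(\mu)+2\eta_j$. For each fixed $j$, compactness gives $\omega_j(\mu)\to0$ as $\mu\to0$. It follows that the inclusion of $(\bigcup_nY_n,d)$ in $(X,\rho)$ is uniformly continuous. It extends to a continuous map $\iota:Z\to X$. By (P1) and Lemma~\ref{lem:step}(a), $\rho(f_n(x),x)\le2^{-n}$, so $\iota(f(x))=x$.

Thus $f$ is a homeomorphism that fixes $B$ pointwise. We use it to identify $X$ with $Z$.

\smallskip\noindent\emph{The robber does at least as well on $X$ as on $B$.}
He chooses his agility and the initial positions as for the game on $B$, and stays in $B$. He interpolates the moves of each cop by geodesics, and plays against the shadows of these trajectories. The shadows make legal moves in $B$. By (\ref{eq:dominate}), every cop is at least as far from the robber as his shadow is. So $\Val_k(X)\ge\Val_k(B)$, and a robber who can avoid capture on $B$ can avoid it on $X$.

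\smallskip\noindent\emph{The cops do at least as well on $X$ as on $B$.}
Let $v>\Val_k(B)$, or let $v=0$ if $k$ cops can always catch the robber on $B$. The cops first walk into $B$. With the remaining agility, they play the game on $B$ against the shadow $\sigma$ of the robber. At some time $t_0$, one of them is within distance $v$ of $\sigma(t_0)$.

Place an imaginary cop at $\sigma(t_0)$, and let this real cop follow him, with lag at most $v$. Since $k\ge2$, there is another real cop in $B$. He and the imaginary cop use the rule of Lemma~\ref{lem:limit}. One of the two meets the robber and stays with him. At the end of that step, a real cop is within distance $v$ of the robber.
\end{proof}

\begin{corollary}\label{cor:two}
Every Peano continuum has a geodesic metric for which two cops can always catch the robber. More precisely, there is a number $T$ such that, for all initial positions and every agility $\tau$, they catch him within $n$ steps whenever $\tau(1)+\dots+\tau(n)\ge T$.
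\end{corollary}

\begin{proof}
Let $B$ be a single point in the proof of Theorem~\ref{thm:main}. The cops walk to this point, which is the robber's shadow, and use the rule of Lemma~\ref{lem:limit}. We can take $T=\diam X+\kappa$.
\end{proof}

By Example 1, two cops cannot be replaced by one in the corollary, and Theorem~\ref{thm:main} fails for $k=1$. The finite dimension of $B$ was used only to keep $b$ fixed. We do not know whether this assumption can be dropped.

Our last result shows that, from dimension three on, the topology of a manifold places no restriction on the values of the game with two or more cops.

\begin{theorem}\label{thm:values}
Let $X$ be a Peano continuum that contains a Menger curve, for example a compact connected manifold of dimension at least three. A sequence $(v_k)_{k\ge2}$ of real numbers satisfies $v_k=\Val_k(X)$ for all $k\ge2$, for some geodesic metric on $X$, if and only if it is non-increasing and tends to $0$. The metric can be chosen so that $k\ge2$ cops can always catch the robber precisely when $v_k=0$.
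\end{theorem}

\begin{proof}
An additional cop cannot increase the value. The values tend to $0$ because enough cops can occupy an arbitrarily fine net, as observed in \cite{Mo21}.

Conversely, let $B$ be the bouquet of Example 3. Every compact metric space of dimension at most 1 embeds in the Menger curve \cite{En78}, so we may regard $B$ as a subcontinuum of $X$. Now apply Theorem~\ref{thm:main} and (\ref{eq:bouquet}).
\end{proof}

\end{document}
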